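# The Signal Strength Needed for Bayesian Variable Selection in Sparse Additive Regression When the Prior Ignores the Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studies of chemical mixtures often use the posterior distribution of an additive model to decide which exposures affect a response. We determine how strong the effects must be for this to succeed. The model has Gaussian errors of known variance, a flat prior on the intercept, and at most $s$ active components of known smoothness $\kappa>1/2$. We impose growth conditions on $s$ and on the number of covariates. Selection must succeed uniformly over fixed designs with bounded concurvity, including designs with discrete covariates. Among all priors that do not depend on the covariates, the smallest signal at which the posterior identifies the true model has order $s^{1/(4\kappa+2)}n^{-\kappa/(2\kappa+1)}$. The lower bound, proved for $n$ a power of two, assumes nothing about the form of the prior or about posterior contraction. A B-spline prior attains it without logarithmic loss. A $g$-prior, which uses the joint design, does polynomially better: for bounded $s$ and $p$ it selects at the testing rate $n^{-2\kappa/(4\kappa+1)}$. We also find the threshold when a contraction rate is prescribed, and we extend the lower bound to a two-covariate random design under a mild condition on prior odds.

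Keywords: Additive nonparametric regression; Bayesian variable selection; Concurvity; Lower bound; Minimum signal condition.

## 1 Introduction

People are exposed to many chemicals at once, and epidemiologists want to know which of them affect health. The effects are usually weak and nonlinear, and the exposures are dependent. Wei et al. (2020) study pesticide exposures with an additive model and a multivariate Dirichlet–Laplace prior on B-spline coefficients. Their selection theorem requires every active component to dominate the contraction rate of the whole regression function. They name the spline approximation bias as a main difficulty, and they suggest that the estimated effect of one selected pesticide may reflect collinearity.

Similar conditions appear elsewhere. Shang and Li (2014) and Yang and Pati (2017) prove posterior selection consistency for signals that exceed an estimation rate. Jeong and Ghosal (2021) undersmooth the nuisance function to obtain selection consistency in partially linear models. Scheipl et al. (2012) observe unreliable inclusion probabilities under concurvity, the nonlinear analogue of collinearity. Yet selection is statistically easier than estimation. In the white noise model, exact selection is possible at the testing rate $(\sqrt{\log p}/n)^{2\kappa/(4\kappa+1)}$ (Ingster and Stepanova, 2014; Butucea and Stepanova, 2017). Sufficient conditions for particular priors cannot tell us whether a better prior would close this gap.

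The closest negative results concern estimation. Rice (1986) shows that optimal smoothing of a nuisance function can bias a correlated linear effect, and Hahn et al. (2018) describe the same confounding for shrinkage priors. Robins and Ritov (1997) and Ritov et al. (2014) show that priors which ignore the design can fail to estimate simple functionals well. We borrow their idea of hiding the same random signs in the design and in the regression function. Their results do not settle selection, because a posterior may estimate badly and still choose the right model.

We make three contributions, for known error variance and smoothness, and under the growth and design conditions of Section 4. The fixed-design lower bounds are proved for $n$ a power of two.

First, we show that the best selection threshold among all priors that ignore the covariates has order
$$s^{1/(4\kappa+2)}\,n^{-\kappa/(2\kappa+1)}.$$
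This is at least the estimation rate for one curve, and it grows with $s$. The bound also covers priors built from the marginal distributions of the covariates, unless they give some model exponentially large odds against the empty model.

Second, we find the threshold when the posterior must also contract at a prescribed rate. If that rate is $\sqrt s\,n^{-\kappa/(2\kappa+1)}$, each active component must be as large as the rate itself. A signal condition of the kind used by Wei et al. is then necessary.

Third, we show that a $g$-prior with small $g$ selects at a smaller threshold. The loss therefore comes from the restriction on the prior.

The main lower bound arises from two conflicting requirements. To distinguish a weak effect from the fine structure of correlated curves, the posterior must leave many coefficients of those curves nearly unshrunk. Such a model pays a large Occam factor, so under weak signals it can beat the empty model only if its prior odds are exponentially large. Those odds then cause false selections on less informative designs.

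## 2 Model Description and Prior Specification

### 2.1 Additive model

For a design $X\in[0,1]^{n\times p}$, let
$$Y_i=\mu+\sum_{j=1}^p f_j(X_{ij})+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathrm N(0,1).\tag{1}$$
The intercept has an independent flat prior, so only centered vectors matter. Accordingly, $Y$, $\varepsilon$, $f_j$ and $f=\sum_jf_j$ also denote the corresponding centered $n$-vectors. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_n=|\cdot|/\sqrt n$.

A prior $\Pi$ is any probability distribution for a model $S\subset\{1,\ldots,p\}$ and functions $f_1,\ldots,f_p$, with $f_j=0$ for $j\notin S$. The posterior satisfies
$$d\Pi(\cdot\mid Y)\propto\exp\{\langle Y,f\rangle-|f|^2/2\}\,d\Pi.\tag{2}$$

### 2.2 Classes of priors

Every prior may depend on $n$, $p$, the sparsity bound $s$ and the smoothness $\kappa$. A prior is *covariate-free* if it does not depend on $X$. It is *marginal* if it depends on $X$ only through the empirical distribution of each column. Rank transformations, knots at quantiles and separately orthonormalized bases all lead to marginal priors. Neither class requires independence between components.

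For marginal priors we sometimes assume
$$\max_{|S|\le s}\ \log\frac{\Pi(S)}{\Pi(\emptyset)}=o\{s(sn)^{1/(2\kappa+1)}\}.\tag{3}$$
This holds, for example, if no model is more probable a priori than the empty model.

### 2.3 Two particular priors

Let $\ell=\lceil\kappa\rceil-1$, and let $m$ be a power of two. Let $V_j(m)$ be the space of centered evaluations, at column $j$, of splines of degree $\ell$ on $m$ equal intervals. Let $P_S$ be the projection on $\sum_{j\in S}V_j(m)$. Both priors below use
$$\Pi(S)\propto e^{-\Lambda|S|}\,1\{|S|\le s\}.$$

The *multiscale spline prior* is covariate-free. With $B_{ia}$ the B-splines on $2^i$ equal intervals, it sets
$$f_j=\sum_{i=0}^{\log_2m}\tau_i\sum_aZ_{jia}B_{ia}\quad(j\in S),\qquad \tau_i^2=\frac{m^{2\kappa+1}}{n}\,2^{-2\kappa i},\tag{4}$$
where the $Z_{jia}$ are independent standard normal variables.

The *$g$-prior* of Zellner (1986) sets $f\mid S\sim\mathrm N(0,gP_S)$. It depends on the joint design.

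### 2.4 Thresholding

A continuous shrinkage prior has no exact zeros. Its model is a function $S(f)$ of the parameter, and we say that it has threshold $a_n$ if $\|f_j\|_\infty\le a_n$ whenever $j\notin S(f)$. Discarding B-spline coefficient blocks of norm at most $a_n$, as in Theorem 4.2 of Wei et al. (2020), is such a rule.

## 3 Posterior Computation

For the priors of Section 2.3, write $\Sigma_S=I+\mathrm{Cov}(f\mid S)$. Up to a common factor, the marginal likelihood $L_S$ is given by
$$2\log L_S=-\log\det\Sigma_S-Y^T\Sigma_S^{-1}Y.\tag{5}$$
Given $S$ and $Y$, the vector $f$ is normal with mean $(I-\Sigma_S^{-1})Y$ and covariance $I-\Sigma_S^{-1}$. For the $g$-prior, (5) becomes
$$2\log L_S=\frac{g}{1+g}|P_SY|^2-\mathrm{rank}(P_S)\log(1+g)+\text{constant}.\tag{6}$$

## 4 Asymptotic Properties

**Notation.** Let $\mathcal H^\kappa$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\ldots,\ell$ are bounded by one, and whose $\ell$th derivative is Hölder of exponent $\kappa-\ell$ with constant one. Define
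$$m_0=n^{1/(2\kappa+1)},\qquad m_1=(sn)^{1/(2\kappa+1)},\qquad m_2=\big(sn/\sqrt{\log p}\big)^{2/(4\kappa+1)}.$$
Let $\bar m$ be the least power of two not below $s^{1/(2\kappa)}m_2$. Unless stated otherwise, positive constants $c,C,C_1,\ldots$ depend only on $\kappa$ and $\rho_0$.

**Assumptions.** Fix $\kappa>1/2$ and $\rho_0\in(0,1)$.

- $A_1$: $2\le s\le p$, $\log p\le m_1$, and $(s+m_1)m_1=o(n)$.
- $A_2$: For $|S|\le2s$ and $v_j\in V_j(\bar m)$,
$$(1-\rho_0)\sum_{j\in S}|v_j|^2\le\Big|\sum_{j\in S}v_j\Big|^2\le(1+\rho_0)\sum_{j\in S}|v_j|^2.$$
- $A_3(\delta)$: The true model $S^*$ has at most $s$ elements. For $j\in S^*$, $f_j^*\in\mathcal H^\kappa$ and $\|f_j^*\|_n\ge\delta$.

Under $A_1$, $m_0\le m_1\le m_2$. For $\kappa\ge1$, the last part of $A_1$ is equivalent to $s=o(n^{\kappa/(\kappa+1)})$. Assumption $A_2$ bounds concurvity, and $\rho_0$ may be arbitrarily small. Unlike the eigenvalue condition of Wei et al., it does not restrict the marginal distributions. It therefore allows binary exposures and ties, and our lower bounds use both.

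A prior *selects at level $\delta$* if
$$\mathrm E\,\Pi(S\ne S^*\mid Y)\le0.05$$
for every design satisfying $A_2$ and every truth satisfying $A_3(\delta)$.

**Theorem 4.1** *Assume $A_1$, and put*
$$\delta_n^*=\sqrt{m_1/n}=s^{1/(4\kappa+2)}n^{-\kappa/(2\kappa+1)}.$$

*(i) Let $n$ run through the powers of two. Consider priors that are covariate-free, or are marginal and satisfy (3). If they select at level $\delta_n$, then $\delta_n\ge c\,\delta_n^*$ for all large $n$.*

*(ii) The multiscale spline prior with $m\in(m_1/2,m_1]$ and $\Lambda=C_1nsm^{-2\kappa}$ selects at level $C\delta_n^*$.*

Part (i) places no condition on tails, support, dependence or contraction. In part (ii), $\tau_i$ has order $\sqrt s\,2^{-\kappa i}$. The optimal slab is thus a $\kappa$-regular Gaussian series inflated by $\sqrt s$.

The next theorem gives the cost of also requiring good prediction.

**Theorem 4.2** *Assume $A_1$, and let $m\in[m_0/2,m_1]$ be a power of two. Consider the requirement that, uniformly under $A_2$ and $A_3(\delta_n)$,*
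$$\mathrm E\,\Pi\big(\|f-f^*\|_n^2>Asm/n\mid Y\big)\le0.05.\tag{7}$$

*(i) Let $n$ run through the powers of two, and fix $A$. If marginal priors satisfy (7) and select at level $\delta_n$, then $\delta_n\ge c_A\sqrt s\,m^{-\kappa}$ for all large $n$, where $c_A$ also depends on $A$.*

*(ii) The multiscale spline prior with this $m$ and $\Lambda=C_1nsm^{-2\kappa}$ selects at level $\delta_n=C\sqrt s\,m^{-\kappa}$ and satisfies (7) with $A=C$.*

At $m\asymp m_0$, both the contraction rate and the selection threshold have order $\sqrt s\,n^{-\kappa/(2\kappa+1)}$. Undersmoothing lowers the threshold until $m$ reaches $m_1$. Theorem 4.1 shows that, for the priors it covers, no further sacrifice of accuracy helps.

**Theorem 4.3** *Assume $A_1$. The $g$-prior with $m\in(m_2/2,m_2]$, $g=\sqrt{\log p/m_2}$ and $\Lambda=C_1\log p$ selects at level*
$$C\,s^{1/(8\kappa+2)}\big(\sqrt{\log p}/n\big)^{2\kappa/(4\kappa+1)}=C\,\delta_n^*\,(\log p/m_1)^{\kappa/(4\kappa+1)}.$$

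This level is $o(\delta_n^*)$ whenever $\log p=o(m_1)$. For bounded $s$, it is the white noise testing rate. For $\kappa=2$ and fixed $s$ and $p$, the two thresholds are $n^{-2/5}$ and $n^{-4/9}$.

The main lower bound extends to continuous priors with small thresholds.

**Corollary 4.1** *Theorem 4.1(i) also holds for covariate-free continuous priors with threshold $a_n$, provided that for some $B_n\ge s$ we have $npa_nB_n\to0$ and, uniformly under $A_2$ and $A_3(\delta_n)$,*
$$\mathrm E\,\Pi\Big(\sum_j\|f_j\|_\infty>B_n\,\Big|\,Y\Big)\to0.$$

The obstruction also occurs for independently sampled subjects with one continuous covariate and one binary exposure.

**Theorem 4.4** *Let $s=p=2$ and $\kappa>1/2$. Let the rows of $X$ be independent and identically distributed, with $X_1$ uniform on $[0,1]$, $X_2$ uniform on $\{0,1\}$, and $|2\mathrm P(X_2=1\mid X_1)-1|\le\rho_0$. Consider covariate-free priors satisfying (3). Suppose that $\mathrm E\,\Pi(S\ne S^*\mid X,Y)\le0.05$ for every such law, and for every truth whose active components lie in $\mathcal H^\kappa$ and have standard deviation at least $\delta_n$. Then $\delta_n\ge c\,n^{-\kappa/(2\kappa+1)}$ for all large $n$.*

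All proofs are in the Supplementary Material.

## 5 Summary

Over designs with bounded concurvity, we have found the order of the smallest signal that a covariate-free prior can select. No choice of slab or model weights reaches the testing rate within this class. A $g$-prior reaches it for bounded $s$.

The results assume known variance and smoothness, and they concern main effects. They are worst-case statements, and the unfavorable designs have fine-scale dependence between covariates. They concern posterior model probabilities, so they do not cover summaries such as the variation-explained rule. We do not know whether (3) can be dropped for marginal priors, or whether the factor in $s$ in Theorem 4.3 is needed.

## Supplementary Material

### S1 General tools

Let $\chi^2$ have $d$ degrees of freedom and noncentrality $a$. By Lemma 8.1 of Birgé (2001), each of the events
$$\chi^2-d-a\le-2\sqrt{(d+2a)t},\qquad \chi^2-d-a\ge2\sqrt{(d+2a)t}+2t\tag{8}$$
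has probability at most $e^{-t}$. Hence, if $\chi^2$ has $d'\le d$ degrees of freedom, $0<\eta\le1$ and $a\ge\eta d$, then
$$\mathrm P(\chi^2\le d'+\eta d/2)\le\exp\Big\{-\frac{a^2}{16(d+2a)}\Big\}\le e^{-\eta a/48}.\tag{9}$$

**Lemma S1** *Let $\Pi_0,\Pi_1,\Pi_2$ be random probability measures on the parameter space. Let $b$ be a function of the parameter that vanishes when $s\notin S$. Suppose that $d\Pi_i/d\Pi_1\propto e^{bT_i}$ for $i=0,2$, where $T_0,T_2$ are random functions of the parameter. Then*
$$1\le2\mathrm E\Pi_0(s\in S)+2\mathrm E\Pi_2(s\in S)+3\mathrm E\Pi_1(s\notin S)+\mathrm E\Pi_1(T_0>0\text{ or }T_2<0).$$

*Proof.* Put $G_0=\{s\in S,\,b<0,\,T_0\le0\}$ and $G_2=\{s\in S,\,b\ge0,\,T_2\ge0\}$. The factor $e^{bT_i}$ is at least one on $G_i$ and equals one on $\{s\notin S\}$. If $\Pi_i(s\in S)\le1/2$, it follows that
$$\frac{\Pi_1(G_i)}{\Pi_1(s\notin S)}\le\frac{\Pi_i(G_i)}{\Pi_i(s\notin S)}\le1.$$
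When this holds for both values of $i$, we obtain $1\le3\Pi_1(s\notin S)+\Pi_1(T_0>0\text{ or }T_2<0)$. Markov's inequality bounds the probability that it fails. ∎

The next lemma is a form of the usual testing argument for posteriors (Ghosal et al., 2000). Write $[s]=\{1,\ldots,s\}$. Let $\nu$ be the restriction of $\Pi$ to $\{S=[s]\}$, divided by $\Pi(\emptyset)$. The divisor is positive for any prior that selects.

**Lemma S2** *Let $X$ be fixed, or random with a law that does not depend on $f$. Let $\mathcal A\subset\{S=[s]\}$ depend on $X$, and let $E$ be an event determined by $X$ and the centered response. If $|f^*|^2\le t$ surely, then*
$$\mathrm E_{f^*}\Pi(\mathcal A\mid Y)\le\mathrm P_{f^*}(E^c)+\Big\{e^t\int\mathrm P_f(f\in\mathcal A,\,E)\,d\nu\Big\}^{1/2}.$$

*Proof.* Let $R=\int_{\mathcal A}\exp\{\langle Y,f\rangle-|f|^2/2\}\,d\nu$. By (2), $\Pi(\mathcal A\mid Y)\le\min(1,R)\le\sqrt R$. Under $f=0$, the expectation of $R1_E$ is the integral in the statement. The likelihood ratio of $f^*$ against zero has second moment at most $e^t$. Apply the Cauchy–Schwarz inequality. ∎

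### S2 The designs

Let $k=s-1$, let $M=O(m_1)$ be a power of two, and put $D=kM$. Divide $[0,1]$ into $M$ equal cells. Let $\psi_c$ equal $-\sqrt M$ on the left half of cell $c$, $\sqrt M$ on its right half, and zero elsewhere. The *level* $(c,e)$, with $e=\pm1$, is the point $(c-1/2+e/4)/M$. Write $\psi_{jc}=\psi_c(X_j)$ and $\phi=2X_s-1$. For $h\in\{\pm1\}^D$, put $\bar h=h/\sqrt D$. Let $\mathcal L_j$ be the space of all centered functions of column $j$.

**Lemma S3** *Fix a power $\lambda$ of $1/2$. Under $A_1$, for every large power of two $n$, there are $\rho\in[\rho_0/3,\rho_0]$ and the following designs, all satisfying $A_2$.*

*(a) In $X^0$, columns $1,\ldots,k$ are uniform on the $2M$ levels, column $s$ is uniform on $\{0,1\}$, and $\mathcal L_1,\ldots,\mathcal L_s$ are orthogonal.*

*(b) For each $h$, the design $X^h$ has the same marginals as $X^0$. The spaces $\mathcal L_1,\ldots,\mathcal L_k$ are orthogonal, and the projection of $\phi$ on their sum is $\rho\sum_{j,c}\bar h_{jc}\psi_{jc}$.*

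*(c) Let $z=(z_1,\ldots,z_s)$, where $z_j$ is a value of column $j$ of $X^0$. In $X^z$, column $j\le s$ has its $X^0$ distribution with weight $\lambda$, and an atom at $z_j$ with weight $1-\lambda$. The spaces $\mathcal L_1,\ldots,\mathcal L_s$ are orthogonal.*

*The columns $j>s$ are the same in all these designs, and their spaces are orthogonal to $\mathcal L_1,\ldots,\mathcal L_s$.*

*Proof.* We combine a standard orthogonal array (Hedayat et al., 1999) with a bent function (Rothaus, 1976). Probabilities in this proof refer to a uniformly chosen row.

Let $4^q$ be the least power of four not below $s/\rho_0^2$, and put $\rho=\sqrt k\,2^{-q}$. Let $2^l=2M/\lambda$, and let $\mathbb F$ be the field of order $\max(4^q,2^l)$. Choose an additive surjection $\pi:\mathbb F\to\mathbb F_2^l$. Choose distinct $a_1,\ldots,a_s$ in an additive subgroup of order $4^q$, with basis $\alpha_1,\ldots,\alpha_{2q}$.

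Index the rows by $(u,v,t)\in\mathbb F\times\mathbb F_2^l\times\{\pm1\}$. Their number is a power of two of order $M(s+M)=o(n)$, so we can repeat them equally often to obtain $n$ rows. The symbols $\pi(a_ju)+v$ are uniform. They are pairwise independent, because each is independent of $u$ and the difference of two is a uniformly distributed function of $u$. Split the $j$th symbol into a cell $c_j$, a sign $w_j$, and a remainder $o_j$ with $1/\lambda$ possible values.

For $X^0$, give column $j\le k$ the level $(c_j,w_j)$, and set $\phi=w_s$. For $X^z$, replace the entry of column $j\le s$ by $z_j$ whenever $o_j\ne0$. This proves (a) and (c).

For (b), let $\pi_w$ be the coordinate of $\pi$ that gives the sign, and let $w_0$ be the sign coordinate of $v$. Then $w_j=w_0(-1)^{\pi_w(a_ju)}$. The bits $y_i=\pi_w(\alpha_iu)$ are independent and uniform, and each $\pi_w(a_ju)$ is a linear combination of them. Set
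$$\phi=w_0(-1)^{y_1y_2+\cdots+y_{2q-1}y_{2q}}.$$
Then $\mathrm E\phi=0$. Factorizing over the $q$ pairs gives $\mathrm E\phi w_j=\sigma_j2^{-q}$ for some signs $\sigma_j$.

Give column $j\le k$ the level $(c_j,e_j)$, where $e_j=\sigma_jh_{jc_j}w_j$. These columns remain uniform and pairwise independent. Since $c_j$ is independent of $(\phi,w_j)$, we have $\mathrm E(\phi\mid X_j)=2^{-q}h_{jc_j}e_j$. Summing over $j$ proves (b).

Finally, take a sign matrix with $n/2$ rows and $p-s$ columns whose normalized restricted isometry constant of order $2s$ is at most $\rho_0$. Such a matrix exists when $n\ge Cs\log p$ (Baraniuk et al., 2008), which follows from $A_1$. Use it for $2X_j-1$, $j>s$, on the rows with $t=1$. Use its negative on the matching rows with $t=-1$. The first $s$ columns do not depend on $t$, which gives the stated orthogonality. On $\mathcal L_1,\ldots,\mathcal L_s$, the Gram operator has eigenvalues in $[1-\rho,1+\rho]$. Hence $A_2$ holds. ∎

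### S3 Correct selection forces a diffuse posterior

Fix a smooth function $\Psi$ supported in $(0,1)$, odd about $1/2$ and nonnegative on $[1/2,1]$, with $|\Psi|\le1=\Psi(3/4)$. For $r>0$ and $j\le k$, define
$$f_j^*(x)=\frac{8r}{\sqrt n}\Big(x-\frac12\Big)+\frac r{\sqrt{nk}}\sum_ch_{jc}\Psi(Mx-c+1).\tag{10}$$
Put $\eta=1/480$. For a sufficiently small $c_1\le\sqrt\eta/2$, these functions belong to $\mathcal H^\kappa$ whenever
$$18\le r\le c_1\min\big(\sqrt D,\ \sqrt{nk}\,M^{-\kappa}\big).\tag{11}$$
On $X^0$ and $X^h$, the first term in (10) has empirical norm between $2r/\sqrt n$ and $4r/\sqrt n$. The second has norm $r/\sqrt{nk}$. Thus $\|f_j^*\|_n\ge r/\sqrt n$.

Put $\beta=\rho r/2$, draw $h$ uniformly, and consider three experiments.

- Experiment 0 has design $X^0$ and active components (10).
- Experiment 1 has design $X^0$, the components (10), and $f_s^*(x)=\beta(2x-1)/\sqrt n$.
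- Experiment 2 has design $X^h$ and active components (10).

All three satisfy $A_3(\beta/\sqrt n)$. Let $\Pi_i$ be the posterior in Experiment $i$.

For a parameter $f$, put $\theta_{jc}=\langle f_j,\psi_{jc}\rangle/\sqrt n$ for $j\le k$, and $b=\langle f_s,\phi\rangle/\sqrt n$. These coordinates are the same on $X^0$ and $X^h$. The true value of $\theta$ is $\theta^0+r\bar h$, where $\theta^0$ comes from the linear term in (10).

**Proposition S1** *Suppose that (11) holds and that a marginal prior selects at level $\beta/\sqrt n$, with $0.07$ in place of $0.05$. Then, averaging over $h$,*
$$\mathrm E\,\Pi_1\big(|\theta-\theta^0|^2>\eta D\big)\ge0.3.$$

*Proof.* The prior is the same in all three experiments. Put $U_{jc}=\langle Y,\psi_{jc}\rangle/\sqrt n$ and $V=\langle Y,\phi\rangle/\sqrt n$. By Lemma S3, the terms of the log likelihood that involve $(\theta,b)$ are
$$\langle\theta,U\rangle-|\theta|^2/2+bV-b^2/2-\rho b\langle\bar h,\theta\rangle,$$
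where the last term appears only in Experiment 2.

The remaining terms have the same form in all experiments. They involve statistics that are independent of $(h,U,V)$ and have the same law in all experiments. We take those statistics to be equal. With independent standard normal $\xi\in\mathbb R^D$ and $\zeta\in\mathbb R$, complete the coupling by setting
$$U=\theta^0+r\bar h+\xi,\qquad V_0=\zeta,\qquad V_1=\beta+\zeta,\qquad V_2=\rho\langle\bar h,U\rangle+\sqrt{1-\rho^2}\,\zeta.$$
Each pair $(U,V_i)$ has the law required in Experiment $i$. Lemma S1 now applies, with $T_0=-\beta$ and
$$T_2=\beta+Z-\rho\langle\bar h,\theta-\theta^0\rangle,\qquad Z=\rho\langle\bar h,\xi\rangle+\big(\sqrt{1-\rho^2}-1\big)\zeta.$$
It gives $\mathrm E\Pi_1(T_2<0)\ge1-7(0.07)=0.51$.

Since $\mathrm EZ^2\le2\rho^2$, we have $\mathrm P(|Z|>\beta/2)\le32/r^2\le0.1$.

Now draw $\theta$ from $\Pi_1$. Given $U$, this draw is independent of $h$, because $X^0$ does not involve $h$. Given $U$, the signs $h_{jc}$ are independent, with means $\tanh\{r(U-\theta^0)_{jc}/\sqrt D\}$. For every fixed vector $v$, therefore,
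$$\mathrm E(\langle\bar h,v\rangle^2\mid U)\le|v|^2\Big(\frac{r^2|U-\theta^0|^2}{D^2}+\frac1D\Big).$$
As $\mathrm E|U-\theta^0|^2=D+r^2\le2D$, we obtain
$$\mathrm E\big[\langle\bar h,\theta-\theta^0\rangle^2\,1\{|\theta-\theta^0|^2\le\eta D\}\big]\le3\eta r^2.\tag{12}$$
Hence the event $\{|\theta-\theta^0|^2\le\eta D,\ |\langle\bar h,\theta-\theta^0\rangle|>r/4\}$ has probability at most $48\eta=0.1$. It follows that
$$0.51\le0.1+0.1+\mathrm E\,\Pi_1(|\theta-\theta^0|^2>\eta D).$$
∎

**Proof of Theorem 4.2(i).** Choose a power of two $M$ of order $m$ such that $M\ge m_0$ and $Asm\le\eta D/4$. Take $r=c_1\sqrt{nk}\,M^{-\kappa}$. Then $r\le c_1\sqrt D$ because $M\ge m_0$, and $r\to\infty$ because $m\le m_1$. So (11) holds.

Suppose that $\delta_n\le\beta/\sqrt n$. On $X^0$, the inequality $|f-f^*|^2\le Asm$ implies
$$|\theta-\theta^0|\le r+\sqrt{Asm}\le\sqrt{\eta D}.$$
Thus (7) contradicts Proposition S1. Therefore $\delta_n>\beta/\sqrt n\ge c_A\sqrt s\,m^{-\kappa}$. ∎

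### S4 Proofs of Theorem 4.1(i) and Corollary 4.1

We prove the theorem with the weaker error bound $0.07$. Take $M\in[m_1,2m_1)$, put $\eta'=\eta/8$, and fix a power of $1/2$ with $\lambda\le\eta'/96$.

On $X^0$, the space $\mathcal L_1+\cdots+\mathcal L_s$ has dimension $d=k(2M-1)+1$, which lies in $[D,2D]$. For a parameter with $S=[s]$, write $|f|_0$ for the Euclidean norm of its centered evaluation on $X^0$. Define $|f|_z$ in the same way on $X^z$.

*Step 1: A bound on prior mass.* We claim that
$$\int e^{-\lambda|f|_0^2}\,d\nu\le e^{o(d)}.\tag{13}$$
Under (3), this is immediate.

Otherwise, the prior is covariate-free, so it is also the prior used on each $X^z$. Consider $X^z$ with $S^*=\emptyset$. With probability at least $1-2(0.07)>1/2$, the posterior odds of $[s]$ against $\emptyset$ are at most one, that is,
$$\int\exp\{\langle\varepsilon,f\rangle-|f|_z^2/2\}\,d\nu\le1.$$
By symmetry, this inequality holds simultaneously for some pair $\varepsilon,-\varepsilon$. Averaging the two inequalities and using $\cosh\ge1$ gives
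$$\int e^{-|f|_z^2/2}\,d\nu\le1.\tag{14}$$

Given $f$, let $\bar f_j$ and $v_j$ be the mean and variance of $f_j$ on $X^0$. Some value $z_j$ of column $j$ satisfies $\{f_j(z_j)-\bar f_j\}^2\le v_j$. On the resulting design $X^z$, the variance of $f_j$ is
$$\lambda v_j+\lambda(1-\lambda)\{f_j(z_j)-\bar f_j\}^2\le2\lambda v_j.$$
By orthogonality, $|f|_z^2\le2\lambda|f|_0^2$ for this $z$. There are at most $(2M)^s=e^{o(d)}$ choices of $z$. Summing (14) over them proves (13).

*Step 2: The posterior is concentrated under weak signals.* Take $r^2=c_2M$. Since $nkM^{-2\kappa}\ge cM$, condition (11) holds for small $c_2$ and large $n$. In Experiment 1, $|f^*|_0\le6r\sqrt k$ and $|\theta^0|\le4r\sqrt k$. Decreasing $c_2$, we may assume that
$$|f^*|_0^2\le\eta'^2d/200,\qquad|\theta^0|^2\le\eta D/4.$$

Let $P$ be the projection on $\mathcal L_1+\cdots+\mathcal L_s$, and define
$$E=\{|PY|^2\le d+\eta'd/2\},\qquad\mathcal A=\{S=[s],\ |f|_0^2\ge\eta'd\}.$$
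By (8), $\mathrm P_{f^*}(E^c)\to0$. By (9) and (13),
$$\int_{\mathcal A}\mathrm P_f(E)\,d\nu\le\int_{\mathcal A}e^{-\eta'|f|_0^2/48}\,d\nu\le e^{-\eta'^2d/96+o(d)}.$$
Lemma S2 gives $\mathrm E\Pi_1(\mathcal A)\to0$, uniformly in $h$.

*Step 3: Conclusion.* Suppose that $\delta_n\le\beta/\sqrt n$. If $S=[s]$ and $|\theta-\theta^0|^2>\eta D$, then
$$|f|_0^2\ge|\theta|^2\ge\eta D/4\ge\eta'd.$$
Consequently,
$$\mathrm E\Pi_1(|\theta-\theta^0|^2>\eta D)\le\mathrm E\Pi_1(S\ne[s])+\mathrm E\Pi_1(\mathcal A)\le0.07+o(1).$$
This contradicts Proposition S1. Hence $\delta_n>\beta/\sqrt n\ge c\sqrt{m_1/n}$. ∎

**Proof of Corollary 4.1.** Condition the prior on $\sum_j\|f_j\|_\infty\le B_n$. This changes the posterior by $o(1)$ in expected total variation. Next, set $f_j=0$ for $j\notin S(f)$, keeping the label $S(f)$. This changes the log likelihood by at most
$$\sqrt n\,pa_n\big(|Y|+\sqrt nB_n\big).$$
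Since $\mathrm E|Y|\le\sqrt n(s+1)$, this bound has expectation at most $3npa_nB_n\to0$. The resulting covariate-free prior has exact zeros and selection error at most $0.05+o(1)$. The proof above applies to it. ∎

### S5 Proofs of the upper bounds

We use two standard facts about splines of degree $\ell$ on equal intervals (de Boor, 2001). Every function in $\mathcal H^\kappa$ has an approximation on $m$ intervals with uniform error at most $Cm^{-\kappa}$. Also, the B-spline coefficients of a spline are bounded by $C$ times its supremum norm.

Let $m\le m_2$, put $\Delta=nsm^{-2\kappa}$, and write $f_j^{(m)}$ for the approximation of $f_j^*$. Apply $A_2$ to the differences $f_j^{(\bar m)}-f_j^{(m)}$, and the triangle inequality to $f_j^*-f_j^{(\bar m)}$. This gives
$$\Big|f^*-\sum_{j\in S^*}f_j^{(m)}\Big|^2\le Cnsm^{-2\kappa}+Cns^2\bar m^{-2\kappa}\le C\Delta.\tag{15}$$
For $|S|\le s$, the lower bound in $A_2$ and (15) then give
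$$|(I-P_S)f^*|^2\ge\frac{1-\rho_0}2\sum_{j\in S^*\setminus S}|f_j^{(m)}|^2-C\Delta\ge cn\delta^2|S^*\setminus S|-C\Delta.\tag{16}$$

Write $u=|S\triangle S^*|$ and $T=S\cup S^*$. At most $p^u$ models share a given value of $u$. Suppose that, with probability at least $0.99$, all $S\ne S^*$ with $|S|\le s$ satisfy
$$\log(L_S/L_{S^*})\le C_0\Gamma u-\Gamma'|S^*\setminus S|,\qquad\text{where }\Gamma\ge\log p.\tag{17}$$
Take $\Lambda=(C_0+10)\Gamma$. If $\Gamma'\ge2\Lambda$, the posterior odds of $S$ against $S^*$ are at most $p^{-10u}$. Therefore
$$\mathrm E\,\Pi(S\ne S^*\mid Y)\le0.01+\sum_{u\ge1}p^{-9u}<0.02.\tag{18}$$
It remains to verify (17) for each prior.

**Proofs of Theorems 4.1(ii) and 4.2(ii).** Here $m\le m_1$, so $\Delta\ge m_1\ge\max(m,\log p)$.

Let $K_j$ be the prior covariance of the vector $f_j$. Its rank is at most $m+\ell$. Scale $i$ contributes a matrix of rank at most $(\ell+1)2^i$ and trace at most $n\tau_i^2=2^i(m/2^i)^{2\kappa+1}$. The map $K\mapsto\log\det(I+K)$ is subadditive on positive semidefinite matrices. With Jensen's inequality, this gives
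$$\log\det(I+K_j)\le C\sum_{2^i\le m}2^i\log\{1+(m/2^i)^{2\kappa+1}\}\le Cm.$$
It follows that $\log\det\Sigma_{S^*}-\log\det\Sigma_S\le Cmu$.

Write $f_j^{(m)}$ as the telescoping sum of its approximations at successive scales. The term at scale $i$ has coefficients of size $O(2^{-\kappa i})$. Hence $f_j^{(m)}$ has a representation (4) with
$$\sum_{i,a}Z_{jia}^2\le C\sum_{2^i\le m}2^{i-2\kappa i}/\tau_i^2\le Cnm^{-2\kappa}.$$
Let $f_Z$ be the sum of the functions (4) over $S^*$. By (15),
$$f^{*T}\Sigma_{S^*}^{-1}f^*=\min_Z\{|f^*-f_Z|^2+|Z|^2\}\le C\Delta.\tag{19}$$

Put $H_1=\Sigma_{S^*}^{-1}-\Sigma_T^{-1}$ and $H_2=\Sigma_S^{-1}-\Sigma_T^{-1}$. Both matrices lie between $0$ and $I$ and have rank at most $Cmu$. Apply (8) with $t=10u\log p$, and take a union bound. With probability at least $0.99$, we have $\varepsilon^TH_i\varepsilon\le C\Delta u$ for both $i$ and all $S$.

On this event, (16), (19) and $\Sigma_S^{-1}\succeq I-P_S$ give
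$$Y^TH_1Y\le2f^{*T}H_1f^*+2\varepsilon^TH_1\varepsilon\le C\Delta u,$$
$$Y^TH_2Y\ge\tfrac12f^{*T}H_2f^*-\varepsilon^TH_2\varepsilon\ge cn\delta^2|S^*\setminus S|-C\Delta u.$$
By (5), inequality (17) holds with $\Gamma=\Delta$ and $\Gamma'=cn\delta^2$. Thus (18) holds for $\delta=C\sqrt s\,m^{-\kappa}$. At $m\asymp m_1$, this level has order $\delta_n^*$.

Finally, the conditional posterior in Section 3 and (19) give
$$\mathrm E\int|f-f^*|^2\,d\Pi(f\mid S^*,Y)\le|\Sigma_{S^*}^{-1}f^*|^2+2s(m+\ell)\le C(\Delta+sm).$$
For $m\ge m_0/2$, the right side is at most $Csm$. Markov's inequality and (18) give (7). ∎

**Proof of Theorem 4.3.** Now $\Delta\asymp\sqrt{m_2\log p}\ge\log p$ and $g\le1$. The variables $|(P_T-P_{S^*})Y|^2$ and $|(P_T-P_S)Y|^2$ are noncentral chi-square, with at most $Cmu$ degrees of freedom. By (15), the first noncentrality is at most $C\Delta$. By (15) and (16), the second is at least $cn\delta^2|S^*\setminus S|-C\Delta$.

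Apply (8) with $t=10u\log p$, using $2\sqrt{(d+2a)t}\le2\sqrt{dt}+a/2+4t$. With probability at least $0.99$, all $S$ satisfy
$$\{|P_SY|^2-\mathrm{rank}(P_S)\}-\{|P_{S^*}Y|^2-\mathrm{rank}(P_{S^*})\}\le C\Delta u-cn\delta^2|S^*\setminus S|.$$
We also have $0\le\log(1+g)-g/(1+g)\le g^2$, $mg^2\le\log p$ and $g\Delta\le C\log p$. By (6), inequality (17) holds with $\Gamma=\log p$ and $\Gamma'=cgn\delta^2$. Hence $n\delta^2\ge C\sqrt{m_2\log p}$ suffices, which is the stated level. ∎

### S6 Proof of Theorem 4.4

Take $M=\lceil m_1\rceil$, $k=1$ and $r^2=c_2M$. Draw $h$ uniformly and define $f_1^*$ by (10). Put $\beta=(\rho_0r/2)\int|\Psi|$, and suppose that $\delta_n\le\beta/\sqrt n$. We choose a small constant $\eta_1$ below, and then take $c_2$ sufficiently small.

*Step 1: Coupling.* Generate the column $X_1$, an independent column $\phi_1$ of uniform signs, and
$$Y=f_1^*+\beta\phi_1/\sqrt n+\varepsilon.$$
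Generate two further columns of signs, with entries that are conditionally independent given all these variables. The entries of $\phi_0$ are uniform. The $i$th entry of $\phi_2$ has mean $\rho_0\sum_c\bar h_c\psi_c(X_{i1})$, which equals $\pm\rho_0$. Let $\Pi_i$ be the posterior computed from $X_1$, $Y$ and $X_2=(1+\phi_i)/2$.

For $i=0,2$, the data differ from an admissible experiment with $S^*=\{1\}$ only in the error law. The chi-square divergence from that experiment is $\cosh^n(\beta^2/n)-1$. This tends to zero because $M^2=o(n)$.

Write the centered second component on design $i$ as $b\phi_i/\sqrt n$. Then $d\Pi_i/d\Pi_1\propto e^{bT_i}$, where, with all vectors centered,
$$T_i=\frac{\langle\phi_i-\phi_1,Y-f_1\rangle}{\sqrt n}-\frac{b(|\phi_i|^2-|\phi_1|^2)}{2n}.$$
Lemma S1 gives
$$\mathrm E\Pi_1(T_0>0\text{ or }T_2<0)\ge0.65-o(1).\tag{20}$$

*Step 2: Concentration.* Let $Q$ be the projection on the span of $\phi_1$ and the centered vectors $\psi_c(X_1)$. Consider the conditions
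$$|\langle\phi_1,f_1\rangle|\le\sqrt M\,|f_1|,\qquad|f|^2\le n/\log n,\qquad|Qf|^2\le\eta_1(M+1),\tag{21}$$
and the event
$$E=\Big\{|Y|^2\le n-1+\frac n{2\log n},\quad|QY|^2\le\mathrm{rank}(Q)+\frac{\eta_1(M+1)}2\Big\}.$$
For small $c_2$, (8) gives $\mathrm P(E)\to1$.

Fix $f$, and generate data from it with independent covariates. By Hoeffding's inequality and (9), the probability that $E$ occurs and (21) fails is at most
$$2e^{-M/2}+e^{-n/(48\log^2n)}+e^{-\eta_1^2M/48}.$$
Condition (3) bounds the mass of $\nu$ by $e^{o(M)}$, and $|f^*|^2\le36c_2M$. For small $c_2$, Lemma S2 shows that a draw from $\Pi_1$ satisfies (21) with probability at least $0.95-o(1)$.

*Step 3: The signs of $T_0$ and $T_2$.* Work on the event (21). Each $|\phi_i|^2$ equals $n-O_P(1)$. The first two conditions in (21) therefore give $|f_1|+|b|=o_P(\sqrt n)$ and $\langle\phi_1,f_1\rangle/\sqrt n=o_P(\beta)$.

With probability tending to one, the third condition then gives $|b|\le2\sqrt{\eta_1M}$ and $|Qf_1|\le4\sqrt{\eta_1M}$. Also with probability tending to one, every cell contains at most $2n/M$ points. Hence the coordinates $\theta_c=\langle\psi_c,f_1\rangle/\sqrt n$ satisfy $|\theta|^2\le32\eta_1M$.

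Computing means and variances shows that $\langle\phi_i,Y\rangle/\sqrt n=i\beta+O_P(1)$ for $i=0,1,2$. Given $h$ and the data of Experiment 1, the columns $\phi_0$ and $\phi_2$ are independent of the posterior draw. Thus
$$\langle\phi_0,f_1\rangle/\sqrt n=O_P(1),\qquad\langle\phi_2,f_1\rangle/\sqrt n=\rho_0\langle\bar h,\theta\rangle+O_P(1).$$
Combining these estimates,
$$T_0=-\beta+o_P(\beta),\qquad T_2=\beta-\rho_0\langle\bar h,\theta\rangle+o_P(\beta).$$

Given the uncentered data of Experiment 1, the signs $h_c$ are independent with means $\tanh W_c$. Here, given $X_1$ and $h$,
$$W_c\sim\mathrm N(h_cv_c,v_c),\qquad v_c=\frac{r^2}n\sum_i\Psi^2(MX_{i1}-c+1).$$
Hence $\mathrm E\tanh^2W_c\le2\mathrm Ev_c\le2r^2/M$. As in (12),
$$\mathrm E\big[\langle\bar h,\theta\rangle^2\,1\{|\theta|^2\le32\eta_1M\}\big]\le96\eta_1r^2.$$
Choose $\eta_1$ so that Chebyshev's inequality bounds the probability of $\{\rho_0|\langle\bar h,\theta\rangle|>\beta/2,\ |\theta|^2\le32\eta_1M\}$ by $1/4$. Then
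$$\mathrm E\Pi_1(T_0>0\text{ or }T_2<0)\le0.3+o(1),$$
which contradicts (20). Therefore $\delta_n>\beta/\sqrt n\ge c\,n^{-\kappa/(2\kappa+1)}$. ∎
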